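# What Discarded Arms Reveal: Exact Regret Exponents for Budgeted Infinitely Many-Armed Bandits with an Unknown Efficient Cost Level

Claude

*Autonomous unpublished manuscript*

## Abstract

For infinitely many-armed bandits with budget $B$ and ratio-tail exponent $\beta<1$, Li and Xia (2017) left a gap between a regret lower bound $B^{\beta/(1+\beta)}$ and an upper bound $\sqrt B\log B$. We locate the minimax regret in this gap when the reward-to-cost ratio peaks at an unknown level $\theta$ of the expected cost, and the distribution of expected costs is known up to the shift $\theta$. Suppose that, near $\theta$, this distribution has a positive density obeying matching upper and lower power-law regularity bounds. Then the minimax regret is $B^{\gamma\beta/(1+\gamma\beta)}$ up to logarithmic factors, with an explicit $\gamma$. A jump in the density makes Li and Xia's lower exponent attainable. A Weierstrass density of Hölder order $\alpha$ gives $\gamma=2\alpha+2\beta/(1+\beta)$, clipped to $[1,\min\{2,1/\beta\}]$. We also show that random costs can force polynomially more regret than deterministic costs with the same means. Finally, we find the exponent for an unknown density with a power-law mode at $\theta$.

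## 1 Introduction

In an infinitely many-armed bandit, the player draws arms from a reservoir and must balance drawing new arms against learning about old ones (Berry et al. 1997; Wang, Audibert, and Munos 2009). Li and Xia (2017) added random costs and a budget $B$. They assumed that a fresh arm's ratio of expected reward to expected cost is $\epsilon$-optimal with probability of order $\epsilon^\beta$. For $\beta<1$, their algorithm RCB-I has regret $O(\sqrt B\log B)$, while their lower bound for Bernoulli arms is $\Omega(B^{\beta/(1+\beta)})$. They asked whether the lower bound can be raised.

With unit costs, both ends of this gap are understood. The smaller rate is attainable when the best mean is at the top of the reward range, so that good arms have little variance (Bonald and Proutière 2013; Chan and Hu 2018). In the worst case, the simple-regret lower bound of Carpentier and Valko (2015) implies that the square root is necessary.

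Costs give the player another source of information. Suppose that the efficient arms have expected cost near some level $\theta$. Every discarded arm is a noisy observation of the population of costs, and features of that population may locate $\theta$ sooner than the rewards can. Sharpening such an observation requires pulling a bad arm repeatedly, so this information is paid for in regret. We determine how much it is worth. Our contributions have two parts.

**Algorithm:** We give an algorithm, CENSUS, that estimates $\theta$ from the costs of arms it discards and then searches for an arm at that level. It never reads a reward.

**Theoretical analysis:** For the classes defined in Section 2, we prove that the minimax regret is $B^{\gamma\beta/(1+\gamma\beta)}$ up to logarithmic factors. Here $\gamma=1$ corresponds to Li and Xia's lower bound, and $\gamma=1/\beta$ to their upper bound. The main examples are below.

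| Cost density near $\theta$ | $\gamma$ |
|---|---|
| Known shape, with a jump | $1$ |
| Known shape, with a cusp of order $a\le1$ | $\min\{1+2a,\,2,\,1/\beta\}$ |
| Known Lipschitz shape | $\min\{2,\,1/\beta\}$ |
| Known Weierstrass shape of order $\alpha<1$ | $\max\{1,\min\{2\alpha+\frac{2\beta}{1+\beta},\,2,\,1/\beta\}\}$ |
| Unknown shape, with a mode of order $a$ (Section 5) | $\min\{1+2a,\,1/\beta\}$ |

Every exponent in $[\beta/(1+\beta),1/2]$ therefore occurs, even for Bernoulli arms whose means stay away from $0$ and $1$.

The closest earlier work is that of Wang et al. (2022), who estimate functionals of a reservoir from adaptively sampled noisy arms. We borrow their ideas of eliminating irrelevant arms and of coupling two reservoirs in a lower bound. They charge equally for all pulls, whereas our charge depends on the arm. The quantities $1$ and $1+2a$ are the classical sample-complexity exponents for locating jumps and cusps from exact observations (Ibragimov and Has'minskii 1981). The term $2\beta/(1+\beta)$ comes from the interaction between cost noise and regret. To our knowledge it has no counterpart in those works.

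## 2 Problem Formulation

Each fresh arm has a law on $[0,1]^2$ drawn independently from the reservoir. Pulling it gives i.i.d. reward-cost pairs with means $(u^r,u^c)\in(0,1)^2$. Its ratio is $\rho=u^r/u^c$. Its gap is $\Delta=\rho^*-\rho$, where $\rho^*$ is the essential supremum of $\rho$.

Rewards count as long as the total cost is at most $B$. The regret $\mathcal R$ is the shortfall in expected reward relative to the supremum $R^*$ for a player who knows the laws of all arms. Li and Xia assume
$$c_1\epsilon^\beta\le \mathbb P\{\Delta<\epsilon\}\le \mathbb P\{\Delta\le\epsilon\}\le c_2\epsilon^\beta\qquad(0\le\epsilon\le\rho^*).\tag{1}$$

Fix $\beta\in(0,1)$ and put $k=1/\beta$. Fix also $L\ge2$, $M\ge3^k$ and $w\in(0,1/8]$. Let $Q$ be a probability measure on $[-1/8,1/8]$ that has a density $q$ on $[-w,w]$, with $1/L\le q\le L$ there. Outside this interval $Q$ is arbitrary.

**Definition.** A reservoir belongs to $\mathcal C(Q)$ if, for some $\theta\in[3/8,5/8]$, the offset $z=u^c-\theta$ of a fresh arm has law $Q$ and almost surely
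$$M^{-1}|z|^k\le\Delta\le M|z|^k.\tag{2}$$

The player knows $Q$ and $\beta$, but not $\theta$. Rewards and costs may be dependent. Throughout $\mathcal C(Q)$ we have $u^c\in[1/4,3/4]$ and $\Delta\le4$, and (1) holds with uniform constants.

We describe the regularity of $q$ by two numbers, $\alpha\in(0,1]$ and $\nu\ge-\alpha$. Write $\mu=1+2\nu$.

**(H)** For distinct $z,z'\in[-w,w]$,
$$|q(z)-q(z')|\le L|z-z'|^\alpha(|z|+|z'|)^\nu.$$

**(N)** For $0<y\le w/2$ and $|h|\le y/L$,
$$\int_{-y}^y(q(z+h)-q(z))^2\,dz\ge L^{-1}|h|^{2\alpha}y^\mu.$$

Condition (H) is a weighted Hölder bound, and (N) says that it is sharp. Appendix C checks the examples in the table. Define
$$\gamma_Q=2\alpha+\min\Big\{\mu,\frac{2\mu}{1+k}\Big\},\qquad \gamma=\max\big\{1,\min\{k,2,\gamma_Q\}\big\}.\tag{3}$$

Let $S(T)=\mathbb E\sum_{t\le T}\Delta_{I_t}$, where $I_t$ is the arm pulled in round $t$ and the algorithm is allowed to run past the end of the budget. We call a sum of gaps a *loss*. Below, $c,C>0$ depend only on the parameters of the class, and $T$ is sufficiently large.

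The following standard reduction, also used by Li and Xia, is proved in Appendix A.

**Lemma 1.** *If $u^c\ge1/4$ for all arms, then $\frac14S(\lfloor B\rfloor)-5\le\mathcal R\le S(\lceil8B\rceil)+C$.*

## 3 Algorithms

Set $T=\lceil8B\rceil$ and $\ell=\log T$. Following Agrawal and Goyal (2012), the player converts each observed cost into a random bit whose mean is that cost. An arm's bits are then i.i.d. Bernoulli$(u^c)$.

**Examining one arm.** We use successive elimination (Even-Dar, Mannor, and Mansour 2006) to test whether an arm's expected cost is within about $y$ of a target $x$.

> **Algorithm 1: SCREEN$(x,y)$**
> 1. Draw a fresh arm.
> 2. For $j=0,1,\dots$ while $2^{-j}\ge y$, pull it $\lceil4^j\ell^2\rceil$ times. If the mean of these bits differs from $x$ by more than $4\cdot2^{-j}$, discard the arm and stop.
> 3. If it passes every level, the arm *survives*.

To take a *reading at resolution $\sigma$*, pull the arm $n=\lceil\ell^2\sigma^{-2}\rceil$ more times and record $Y=(Z+U)/(n+1)$. Here $Z$ is the sum of the new bits and $U$ is an independent uniform variable on $[0,1]$.

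**Locating $\theta$.** Let $\omega=1$ if $\mu\le0$, and $\omega=2/(1+k)$ otherwise. Then $\gamma_Q=2\alpha+\omega\mu$. Write $p_\vartheta(x)=q(x-\vartheta)$.

> **Algorithm 2: CENSUS**
> 1. Set $\delta=T^{-1/(k+\gamma)}$ and $\varepsilon=\delta^{\gamma/2}$. Pull $\lceil\ell^2\varepsilon^{-2}\rceil$ fresh arms once each. Let $\hat\theta$ be their mean cost minus $\int z\,dQ$.
> 2. While $\varepsilon>\delta$:
>    - Set $y=\ell\varepsilon^\omega$, $\sigma=\varepsilon/\ell^2$, $D^2=\varepsilon^{2\alpha}y^\mu$, $K=\lceil\ell^2/D^2\rceil$ and $W=[\hat\theta-2y,\hat\theta+2y]$.
>    - Run SCREEN$(\hat\theta,y)$ $K$ times. Take a reading $Y_i$ of each survivor at resolution $\sigma$.
>    - Over the grid $(\hat\theta+\sigma\mathbb Z)\cap[\hat\theta-\varepsilon,\hat\theta+\varepsilon]$, minimize
>    $$\mathcal L(\vartheta)=\int_Wp_\vartheta^2-\frac2K\sum_{i:\,Y_i\in W}p_\vartheta(Y_i).$$
>    - Replace $\hat\theta$ by a minimizer and halve $\varepsilon$.
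> 3. Run SCREEN$(\hat\theta,\delta)$ $\lceil\ell^2/\delta\rceil$ times. Pull one survivor forever, or any arm if none survives.

## 4 Theoretical Analysis

We prove the upper bound, then the lower bound, and then discuss their consequences.

### 4.1 Upper Bound

**Theorem 1.** *Assume (H). If $\gamma<\min\{2,1/\beta\}$, assume also (N). Use CENSUS when $\gamma<1/\beta$, and RCB-I when $\gamma=1/\beta$. For every reservoir in $\mathcal C(Q)$ and every $B\ge3$,*
$$\mathcal R\le C\,B^{\gamma\beta/(1+\gamma\beta)}(\log B)^C.$$

Theorem 1 of Li and Xia (2017) gives RCB-I regret $O(\sqrt B\log B)$ under (1) when $\beta<1$ and expected costs are bounded below. This covers $\gamma=k$, so assume $\gamma<k$. If $\gamma=2$, the loop of CENSUS is empty. Otherwise (N) holds and $\gamma_Q\le\gamma$.

Call a quantity *negligible* if it is at most $e^{-c\ell^2}$. CENSUS makes polynomially many pulls in $T$ before committing, so all the union bounds below remain negligible.

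**(S1): Screening is cheap.**

Consider SCREEN$(x,y)$ with $|x-\theta|\le y$. By Hoeffding's inequality, outside an event of negligible probability, every level-$j$ mean is within $2^{-j}$ of $u^c$. In that case:

- every arm with $|u^c-x|\le3y$ survives;
- every arm entering level $j$ has $|z|\le11\cdot2^{-j}$;
- every survivor has $|z|\le11y$.

Since $\mathbb P\{|z|\le u\}\le Cu$ and $k>1$, the expected loss of one call on this event is at most
$$C\ell^2\sum_{j\ge0}4^j2^{-j(1+k)}\le C\ell^2.$$
Reading the survivor adds at most $Cy^{1+k}\ell^2\sigma^{-2}$ in expectation. This is at most $\ell^C$ because $\omega(1+k)\ge2$.

**(S2): Readings reproduce the density.**

Imagine taking readings of the discarded arms too. Given the earlier stages, the $K$ readings are then i.i.d. Except with negligible probability, each is within $y$ of its arm's expected cost. By (S1), every reading in $W$ then belongs to a survivor. We may therefore analyze $\mathcal L$ as a function of the full i.i.d. sample.

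A reading has density
$$g(v)=\mathbb E\,\kappa_v(u^c),\qquad \kappa_v(x)=(n+1)\binom nj x^j(1-x)^{n-j},\quad j=\lfloor(n+1)v\rfloor.$$
The kernel $\kappa_v$ is a Beta density in $x$, and $|j/n-v|\le1/n$. Hoeffding's inequality gives $\kappa_v(x)\le(n+1)e^{-\ell^2/2}$ whenever $|x-v|>\sigma$. Hence, for $v\in W$ and up to negligible additive errors,
$$\inf_{|x-v|\le\sigma}p_\theta(x)\le g(v)\le\sup_{|x-v|\le\sigma}p_\theta(x).\tag{4}$$

**(S3): Each stage halves the error.**

Suppose $|\hat\theta-\theta|\le\varepsilon$, and let $\|\cdot\|$ be the norm of $L^2(W)$. Then $[\theta-y,\theta+y]\subset W\subset[\theta-3y,\theta+3y]$. Choose a grid point $\vartheta_0$ within $\sigma$ of $\theta$.

Since $\alpha+\nu\ge0$, the map $h\mapsto h^\alpha(|z|+h)^\nu$ is nondecreasing. So (H) gives
$$|q(z+h)-q(z)|\le C\sigma^\alpha(|z|+\sigma)^\nu\qquad(|h|\le\sigma).$$
With (4), this bounds both $\|p_{\vartheta_0}-p_\theta\|^2$ and $\|g-p_\theta\|^2$, up to a negligible term, by
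$$C\sigma^{2\alpha}\int_0^{3y}(z+\sigma)^{\mu-1}dz.\tag{5}$$

If $\mu>0$, then (5) is at most $C\ell^{-4\alpha}D^2$. If $\mu\le0$, then $y=\ell^3\sigma$ and (5) is at most $C\sigma^{2\alpha+\mu}\log\ell$. This is at most $CD^2(\log\ell)/\ell$, since $2\alpha+\mu\ge1$ and $\mu\ge-1$. In both cases (5) is $o(D^2)$.

Take a grid point $\vartheta$ with $|\vartheta-\theta|>\varepsilon/2$, and put $d=(p_\vartheta-p_{\vartheta_0})\mathbf 1_W$. Since $|\vartheta-\theta|\le2\varepsilon\le y/L$, condition (N) and the bound on (5) give $\|d\|\ge cD$. Therefore
$$\mathbb E[\mathcal L(\vartheta)-\mathcal L(\vartheta_0)]=\|d\|^2+2\langle d,p_{\vartheta_0}-g\rangle\ge\tfrac12\|d\|^2.$$

Also $|d|\le L$ and $\mathbb E\,d(Y)^2\le2L\|d\|^2$. Bernstein's inequality yields
$$\mathbb P\{\mathcal L(\vartheta)\le\mathcal L(\vartheta_0)\}\le e^{-cK\|d\|^2}\le e^{-c\ell^2}.$$
A union bound over the grid shows that the new estimate is within $\varepsilon/2$ of $\theta$, except with negligible probability.

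**(S4): Sum the losses.**

Step 1 loses at most $C\ell^2\delta^{-\gamma}$. By Hoeffding's inequality it gives $|\hat\theta-\theta|\le\varepsilon$, except with negligible probability.

By (S1), each of the $O(\ell)$ stages loses at most $\ell^C\varepsilon^{-\gamma_Q}\le\ell^C\delta^{-\gamma}$ in expectation. By (S3), step 3 starts with $|\hat\theta-\theta|\le\delta$.

Screening in step 3 loses at most $\ell^C/\delta\le\ell^C\delta^{-\gamma}$ in expectation. Except with negligible probability, it meets an arm with $|z|\le\delta$, and that arm survives. The committed arm then has gap at most $M(11\delta)^k$.

The exceptional events contribute at most $4Te^{-c\ell^2}$. Thus
$$S(T)\le\ell^C\delta^{-\gamma}+CT\delta^k\le\ell^CT^{\gamma/(k+\gamma)},$$
and Lemma 1 finishes the proof. ∎

### 4.2 Lower Bound for Every Algorithm

**Theorem 2.** *Assume (H). For every sufficiently large $B$, there are two reservoirs in $\mathcal C(Q)$ such that every algorithm satisfies*
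$$\mathcal R\ge c\,B^{\gamma\beta/(1+\gamma\beta)}(\log B)^{-2}$$
*on at least one of them. Both have $\rho^*=1$ and independent Bernoulli rewards and costs with means in $[1/5,4/5]$.*

Revealing every arm's expected cost would give away too much. We reveal only part of it, and control what further pulls disclose through the following lemma, proved in Appendix B.

**Lemma 2.** *Let $f$ be a positive, continuous, log-concave probability density on a compact interval $J$, and put $s=1/\max f$. On $J+[-\delta,0]$, let $p$ take values in $[1/L,L]$ and satisfy $|p(x)-p(x')|\le H|x-x'|^\alpha$. Let $\Pi_0$ and $\Pi_1$ be the probability measures on $J$ with densities proportional to $f(x)p(x)$ and $f(x)p(x-\delta)$. Then every 1-Lipschitz function $\varphi$ satisfies*
$$|\Pi_0\varphi-\Pi_1\varphi|\le CHs^\alpha\min\{\delta,s\},$$
*where $C$ depends only on $L$.*

In this subsection, set
$$T=\lfloor B\rfloor,\quad \ell=\log T,\quad \gamma'=\min\{k,2,\gamma_Q\},\quad \delta=(T\ell^2)^{-1/(k+\gamma')},\quad \Lambda=T\delta^k.$$

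**(S1): Construct the reservoirs.**

Take $\theta_0=1/2$ and $\theta_1=1/2+\delta$. In reservoir $i$, an arm has expected cost $x=\theta_i+z$ with $z\sim Q$. Choose $\bar y\in(w/4,w/2]$ such that $\bar y/\delta$ is a power of two. In both reservoirs, divide the values of $x$ into:

- the *center*, where $|x-\theta_0|<2\delta$;
- the *shells* $\theta_0+[y,2y)$ and $\theta_0-[y,2y)$, of radius $y=2\delta,4\delta,\dots,\bar y/2$;
- the *exterior*, where $|x-\theta_0|\ge\bar y$.

Set $\Delta=y^k$ on a shell of radius $y$, and $\Delta=|z|^k$ elsewhere. Rewards and costs are independent Bernoulli variables with means $x(1-\Delta)$ and $x$. On a shell we have $y/2\le|z|\le5y/2$, so (2) holds.

Fix an algorithm, and let $S_i$ be its value of $S(T)$ under reservoir $i$.

**(S2): Count arms and pulls.**

The first pull of a fresh arm has expected loss at least $c$. Hence
$$\mathbb E_0[\text{number of arms drawn}]\le CS_0.\tag{6}$$

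Suppose that $S_0\le\Lambda$. A fresh arm falls in a given shell of radius $y$ with probability at most $Ly$, and each pull there loses $y^k$. So
$$\mathbb E_0[\text{arms in the shell}]\le C\Lambda y,\qquad \mathbb E_0[\text{pulls in the shell}]\le\Lambda y^{-k}.\tag{7}$$
Likewise, the expected number of exterior pulls is at most $C\Lambda$.

**(S3): Bound the divergence.**

Enlarge the record of the first $T$ rounds by attaching a *tag* to each arm when it is drawn.

- A central arm's tag is its exact $x$.
- A shell arm's tag is the name of its shell.
- An exterior arm with $|z|>w$ has tag $z$.
- Any other exterior arm's tag consists of the sign of $z$ and the quantile of $z$ among such arms of that sign. This quantile is uniform on $[0,1]$ under both reservoirs.

Let $P_0,P_1$ be the laws of the enlarged record. Given the record so far, the next outcome of an arm depends only on its own tag and its own past outcomes. The chain rule therefore splits $\mathrm{KL}(P_0\|P_1)$ into contributions from tags and from pulls. We bound each conditional divergence by the corresponding $\chi^2$ divergence.

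**(S3-1): Tags.** By (H), the center contributes at most $C\delta^{2\alpha+\mu}$ to the $\chi^2$ divergence of one tag.

For a shell with endpoints $\theta_0+b_1<\theta_0+b_2$, the two probabilities differ by
$$\Big|\int_0^\delta\big(q(b_2-u)-q(b_1-u)\big)\,du\Big|\le C\delta y^{\alpha+\nu}.$$
Its contribution is thus at most $C\delta^2y^{2\alpha+\mu-2}\le C(\delta^2+\delta^{2\alpha+\mu})$.

Tags with $|z|>w$ contribute nothing. Each of the other two exterior groups has probability at least $c$, which changes by at most $L\delta$ between the reservoirs. They contribute $C\delta^2$.

There are $O(\ell)$ shells, and $2\alpha+\mu\ge\gamma_Q$. By (6), all tags together contribute at most $C\ell\Lambda\delta^{\gamma'}$.

**(S3-2): Central and exterior pulls.** Given a central tag, the two cost means agree and the reward means differ by at most $C\delta^k$. Central pulls contribute at most $CT\delta^{2k}=C\Lambda\delta^k$.

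An exterior tag determines $z$ under each reservoir. The two values agree if $|z|>w$. For the negative exterior group, the tag's quantile $V$ determines $z$ through $Q([-w,z])=Vm_i$, where $m_i$ is the group's probability under reservoir $i$. Since $|m_0-m_1|\le L\delta$ and $q\ge1/L$, the two values of $z$ differ by at most $L^2\delta$. The positive group is symmetric. Both means thus differ by $O(\delta)$, and exterior pulls contribute at most $C\Lambda\delta^2$.

**(S3-3): Shell pulls.** Consider the $j$-th pull of an arm in a shell of radius $y$. Its ratio $\rho=1-y^k$ is the same under both reservoirs. So is the likelihood of its past outcomes, which has the form
$$f(x)\propto x^{n_1}(1-x)^{j-1-n_1}(\rho x)^{n_2}(1-\rho x)^{j-1-n_2}.$$

Normalize $f$ on the closure of the shell. Since $(\log f)''\le-(j-1)$ and the shell has length less than one, $1/\max f\le Cj^{-1/2}$.

Given $x$, each of the four outcome probabilities is at least $c$ and is Lipschitz in $x$. By (H), Lemma 2 applies with $p=p_{\theta_0}$ and $H=Cy^\nu$. The divergence of this pull is therefore at most
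$$Cy^{2\nu}j^{-\alpha}\min\{\delta^2,1/j\}\le\frac{Cy^{2\nu}}j\min\{\delta^2j^{1-\alpha},\delta^{2\alpha}\}.$$
This holds for every history, so adaptive stopping causes no difficulty. An arm pulled $n\le T$ times contributes at most
$$C\ell y^{2\nu}\min\{\delta^2n^{1-\alpha},\delta^{2\alpha}\}.$$

By Hölder's inequality and (7), the expected sum of $n^{1-\alpha}$ over the shell's arms is at most $C(\Lambda y)^\alpha(\Lambda y^{-k})^{1-\alpha}$. The whole shell thus contributes at most
$$C\ell\Lambda\;y^\mu\min\big\{\delta^2y^{-(1+k)(1-\alpha)},\ \delta^{2\alpha}\big\}.\tag{8}$$

Let $y_*=\delta^{2/(1+k)}$. Use the second term of the minimum on $[\delta,y_*]$ and the first on $[y_*,1]$. A power of $y$ is largest at an endpoint, so (8) is at most
$$C\ell\Lambda\max\{\delta^{2\alpha+\mu},\ \delta^{2\alpha}y_*^\mu,\ \delta^2\}\le C\ell\Lambda\delta^{\gamma'}.$$

Summing over the shells and adding (S3-1) and (S3-2), we obtain
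$$\mathrm{KL}(P_0\|P_1)\le C\ell^2\Lambda\delta^{\gamma'}=C.$$

**(S4): Conclude.**

Let $A$ be the event that at least half of the $T$ pulls go to arms with $|x-\theta_0|<\delta/2$. The enlarged record determines $A$. The loss is at least $c\Lambda$ on $A^c$ under reservoir 0, and on $A$ under reservoir 1.

The Bretagnolle-Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that
$$P_0(A^c)+P_1(A)\ge\tfrac12e^{-\mathrm{KL}(P_0\|P_1)}.$$
Hence $S_0+S_1\ge c\Lambda$. The same conclusion is immediate if $S_0>\Lambda$. In all cases,
$$\max_iS_i\ge cT^{\gamma'/(k+\gamma')}\ell^{-2}.$$

If $\gamma'\ge1$, then $\gamma=\gamma'$ and this is the required bound. Otherwise $\gamma=1$, and we put $u=T^{-1/(1+k)}$. By (6), the probability of drawing an arm with $|z|\le u$ under reservoir 0 is at most $CuS_0$. If this probability exceeds $1/2$, then $S_0\ge c/u$. If not, then $S_0\ge Tu^k/(2M)$. Either way $S_0\ge cT^{1/(1+k)}$.

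Lemma 1 finishes the proof. ∎

### 4.3 Discussions

**(1) Where the exponent comes from.** Reading an arm at distance $y$ from $\theta$ to accuracy $\delta$ loses about $y^k\delta^{-2}$. Finding such an arm loses about $1/y$. These balance at $y_*=\delta^{2\beta/(1+\beta)}$. A Weierstrass density needs about $\delta^{-2\alpha}$ readings, which explains the exponent $2\alpha+2\beta/(1+\beta)$. For $\beta=1/2$ and $1/6\le\alpha\le2/3$, the regret exponent is $(3\alpha+1)/(3\alpha+4)$. It runs from $1/3$ to $1/2$.

**(2) Cost noise can have a polynomial price.** Theorem 2 allows $Q$ to be arbitrary away from zero. With Bernoulli costs, even distant atoms or sharp edges leave the exponent unchanged. Deterministic costs behave differently.

**Corollary 1.** *Let $Q$ be uniform on $[-1/8,1/8]$. Over reservoirs in $\mathcal C(Q)$ with Bernoulli costs, the minimax regret is $B^{\min\{1/2,\,2\beta/(1+2\beta)\}}$ up to logarithmic factors. Over those with deterministic costs, it is $O(B^{\beta/(1+\beta)})$.*

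*Proof.* The first claim follows from Theorems 1 and 2 with $\alpha=1$ and $\nu=0$.

For the second, pull $K=\lceil B^{1/(1+k)}\rceil$ fresh arms once each. Let $\hat\theta$ be the smallest cost plus $1/8$, and commit to the arm whose cost is nearest $\hat\theta$. That arm has $|z|\le2|\hat\theta-\theta|+\min_i|z_i|$. Each of $|\hat\theta-\theta|$ and $\min_i|z_i|$ exceeds $u$ with probability at most $e^{-4Ku}$. The regret is therefore $O(K+BK^{-k})$. ∎

Li and Cheung (2024) found a different separation between deterministic and random resource consumption, for best-arm identification with finitely many arms.

## 5 Extension to Unknown Shapes and Any Budget

The player can dispense with $Q$ if the most common cost level is the efficient one. Fix $a>0$. Let $\mathcal M_a$ consist of the reservoirs for which $u^c$ has a density $p\le L$ supported in $[1/4,3/4]$ and, for some $\theta\in[3/8,5/8]$, condition (2) holds together with
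$$L^{-1}|x-\theta|^a\le p(\theta)-p(x)\le L|x-\theta|^a\qquad(0\le x\le1).\tag{9}$$
Mode estimation under this kind of assumption, using histograms of exact observations, is studied by Arias-Castro, Qiao, and Zheng (2022).

**Theorem 3.** *Let $L$ be sufficiently large in terms of $a$, and put $\gamma=\min\{1+2a,1/\beta\}$. For a player who knows $a$ and $\beta$, the minimax regret over $\mathcal M_a$ lies between $cB^{\gamma\beta/(1+\gamma\beta)}$ and $CB^{\gamma\beta/(1+\gamma\beta)}(\log B)^C$ for all large $B$. The lower bound uses only independent Bernoulli rewards and costs with means in $[1/5,4/5]$.*

**(S1): Upper bound.** Since $p(\theta)\ge2$, the density is bounded below near $\theta$, and (1) holds uniformly. If $\gamma=k$, use RCB-I.

Otherwise run CENSUS with the same formula for $\delta$, starting from $\hat\theta=1/2$ and $\varepsilon=1/8$. In each stage take $y=\varepsilon$, $\sigma=\varepsilon/\ell^2$ and $K=\lceil\ell^2/(\sigma\varepsilon^{2a})\rceil$. Select the grid point with the most readings within distance $\sigma$.

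Steps (S1) and (S2) of Theorem 1 still apply. By (4) and (9), a reading falls within $\sigma$ of the grid point nearest $\theta$ with probability at least $2\sigma(p(\theta)-C\sigma^a)$. For a grid point more than $\varepsilon/2$ from $\theta$, this probability is at most $2\sigma(p(\theta)-c\varepsilon^a)$.

The difference of the two indicators has mean at least $c\sigma\varepsilon^a$ and variance at most $C\sigma$. Bernstein's inequality bounds the probability of selecting the distant point by $e^{-cK\sigma\varepsilon^{2a}}$, which is negligible. Each stage loses at most $\ell^C\varepsilon^{-(1+2a)}$ in expectation, and (S4) of Theorem 1 gives the bound.

**(S2): Lower bound.** Put $T=\lfloor B\rfloor$, $\delta=T^{-1/(k+\gamma)}$ and $\Lambda=T\delta^k$. Reservoir 0 has density $p_0(x)=b-|x-1/2|^a$ on $[3/8,5/8]$, with $b$ chosen to normalize it. Its gap is $\Delta_0(x)=|x-1/2|^k$.

Let $\Phi$ be the identity outside $(1/2-2\delta,1/2+2\delta)$. Inside, let it be continuous with two linear pieces meeting at $\Phi(1/2+\delta)=1/2$. Reservoir 1 has density $p_0\circ\Phi$ and gap $\Delta_0\circ\Phi$. This is a density because the two equal central masses of $p_0$ are multiplied by $3/2$ and $1/2$.

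The ratio $|\Phi(x)-1/2|/|x-1/2-\delta|$ lies in $[2/3,2]$, so both reservoirs belong to $\mathcal M_a$. Use Bernoulli outcomes with $\rho^*=1$ as before, and tag every arm with its exact $x$.

If $S_0\le\Lambda$, then (6) shows that tags contribute at most $C\Lambda\delta^{1+2a}$ to the divergence. Pulls contribute at most $CT\delta^{2k}$. The sum is bounded, so the testing argument in (S4) of Theorem 2 gives $\max_iS_i\ge c\Lambda$. Lemma 1 finishes the proof. ∎

Both versions of CENSUS use $B$ only through $T$. Restarting them on consecutive blocks of $2,4,8,\dots$ rounds changes the bound on $S(T)$ by a constant factor. By Lemma 1, the upper bounds of Theorems 1 and 3 with $\gamma<1/\beta$ therefore hold when the budget is unknown.

## 6 Conclusion and Future Work

When the ratio peaks at one cost level, the population of discarded arms can reduce regret polynomially below $\sqrt B$. We determined the exact exponent for shift families with power-law regularity and for unknown densities with a power-law mode. These gains need the structure (2). Under (1) alone the worst-case exponent remains $1/2$, as Theorem 3 with large $a$ confirms.

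Three questions remain open: (1) the exact logarithmic factors; (2) adaptation to an unknown order $a$; (3) the exponent when the singularities of $q$ fill a fractal set.

## Notations

| Notation | Meaning |
|---|---|
| $\beta$, $k$ | tail exponent and its reciprocal |
| $\theta$, $z$ | efficient cost level and an arm's offset from it |
| $Q$, $q$ | law of $z$ and its density near zero |
| $\alpha$, $\nu$, $\mu$ | regularity parameters, with $\mu=1+2\nu$ |
| $\mathcal R$, $S(T)$ | regret and expected loss over $T$ rounds |
| $\varepsilon$, $\delta$ | current and final accuracy for $\theta$ |
| $y$, $\sigma$ | window or shell radius, and reading resolution |

## Appendix

### A Proof of Lemma 1

Let $\tau$ be the first round in which the total cost exceeds $B$. Then $\tau>B$, and the total cost through round $\tau$ lies in $(B,B+1]$. The Azuma-Hoeffding inequality gives $\mathbb P\{\tau>n\}\le e^{-n/32}$ for $n\ge8B$.

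Put $G=\mathbb E\sum_{t\le\tau}u^c_{I_t}\Delta_{I_t}$. The event $\{t\le\tau\}$ is determined before round $t$. So the expected reward through round $\tau$ equals $\rho^*$ times the expected total cost, minus $G$. Removing the last reward shows that the player's expected reward lies in
$$[\rho^*B-G-1,\ \rho^*(B+1)-G].$$

A player who knows the arms can make $G$ arbitrarily small. Hence $R^*\in[\rho^*B-1,\rho^*(B+1)]$ and $|\mathcal R-G|\le\rho^*+1\le5$. Finally,
$$\tfrac14S(\lfloor B\rfloor)\le G\le S(\lceil8B\rceil)+4\,\mathbb E(\tau-\lceil8B\rceil)_+,$$
and the last term is bounded. ∎

### B Proof of Lemma 2

Let $m$ be a mode of $f$. Since $f$ is unimodal and integrates to one, it is at most $1/(es)$ at distance $es$ from $m$. Log-concavity then gives
$$f(x)\le s^{-1}\exp\big(1-|x-m|/(es)\big).\tag{10}$$

Write $p_0=p$, $p_1=p(\cdot-\delta)$ and $\psi=\varphi-\Pi_0\varphi$. By (10) and the bounds on $p$, we have $|\psi(x)|\le|x-m|+Cs$. Since $\int\psi fp_0=0$, every constant $b$ satisfies
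$$|\Pi_1\varphi-\Pi_0\varphi|\le L\,\Big|\int_J\psi f\,(p_1-bp_0)\Big|.\tag{11}$$

First take $b=p_1(m)/p_0(m)$. Then $|p_1(x)-bp_0(x)|\le CH|x-m|^\alpha$, and (10) bounds (11) by $CHs^{1+\alpha}$.

Next take $b=1$, and define
$$F(x)=\int_m^x(p_1-p_0)=\int_0^\delta\big(p(m-u)-p(x-u)\big)\,du.$$
Then $|F(x)|\le H\delta|x-m|^\alpha$.

For $0<v\le1/s$, the set $J_v=\{f\ge v\}$ is an interval containing $m$. By (10), its length is at most $2es(1+\log(1/(sv)))$. Integration by parts gives
$$\Big|\int_{J_v}\psi F'\Big|\le CH\delta\,(|J_v|+s)\,|J_v|^\alpha.$$

Since $f=\int_0^{1/s}\mathbf 1_{J_v}\,dv$, the right side of (11) is at most
$$CH\delta s^{1+\alpha}\int_0^{1/s}\big(1+\log(1/(sv))\big)^2dv\le CH\delta s^\alpha.$$
The smaller of the two bounds is the claim. ∎

### C The Examples

In each case the formula for $q$ holds on $[-w,w]$, the density is positive there, $b\ne0$, and $L$ is sufficiently large.

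**Jump.** Let $q(z)=q_0+b\mathbf 1\{z\ge0\}$, with $\alpha=1$ and $\nu=-1$. For points on opposite sides of the jump, $|z-z'|=|z|+|z'|$, which gives (H). The integral in (N) equals $b^2|h|\ge b^2h^2/y$. Here $\gamma_Q=1$.

**Cusp.** Let $q(z)=q_0+b|z|^a$ with $0<a\le1$, and take $\alpha=1$ and $\nu=a-1$. The inequality $v^a-u^a\le(v-u)v^{a-1}$ for $0\le u<v$ gives (H). The mean value theorem on $[3y/4,y]$ gives (N). Here $\min\{2,\gamma_Q\}=\min\{2,1+2a\}$.

**Lipschitz density.** Condition (H) holds with $\alpha=1$ and $\nu=0$. Then $\gamma_Q>2$, so (N) is not needed.

**Weierstrass density.** Let $0<\alpha<1$, $\nu=0$ and
$$q(z)=q_0+b\sum_{j\ge0}2^{-j\alpha}\cos(2\pi2^jz).$$
Splitting the sum where $2^j|z-z'|$ crosses $1$ gives (H).

For (N), choose $i$ with $2^{-i}\in(y/2,y]$. The terms of $q(z+h)-q(z)$ with $j\ge i$ are orthogonal on $[0,2^{-i}]$. One of them has $2^j|h|\in(1/4,1/2]$, and its root mean square is at least $c|h|^\alpha$. The terms with $j<i$ sum in absolute value to at most
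$$C|h|\,y^{\alpha-1}\le CL^{\alpha-1}|h|^\alpha.$$
These two constants do not depend on $L$, so (N) holds for large $L$. Here $\gamma_Q=2\alpha+2\beta/(1+\beta)$.
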